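# Sum and product statistics under Halfspace depth in every dimension: limit laws, a sharp tail threshold and local power

Claude

*Autonomous unpublished manuscript*

## Abstract

The sum and product statistics of Chen et al. (2024) combine two depth-based $Q$ statistics into a two-sample test. For Halfspace depth, a null limit has been known only on the real line. We obtain the limit laws in every dimension $d\ge2$, with no symmetry assumption and no restriction on the ratio of the sample sizes. The sum statistic converges to a centered weighted sum of chi-squared variables plus $\frac12\int g^2$, where $g$ is the density of the population depth. This constant is produced by ties in the sample depth. The tail exponent in our condition is sharp: both statistics converge for the uniform law on the disk and diverge for the uniform law on the three-dimensional ball. We also find the limits under contiguous alternatives and the local power of the block permutation tests, and we prove that both tests are asymptotically biased. The main tool is a local limit theorem for the probability content of a single layer of the sample depth.

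**Keywords:** Halfspace depth, $Q$ statistics, two-sample test, ties, local limit theorem, local power

## 1 Introduction

Comparing two groups of multivariate measurements is a routine task in medical research. Chen et al. (2024), for example, compare groups of Raman spectra from prostate tissue. Given independent samples $X_1,\dots,X_m\sim F$ and $Y_1,\dots,Y_n\sim G$ in $\mathbb R^d$, the problem is to test
$$H_0:F=G\quad\text{vs}\quad H_1:F\ne G.$$

A depth function $D(x;F)$ orders points from the center outward, which makes rank tests available in any dimension. With $F_m$ and $G_n$ the empirical distributions, the $Q$ statistic of Liu and Singh (1993) is
$$Q(F_m,G_n)=\frac1{mn}\sum_{i,j}1\{D(X_i;F_m)\le D(Y_j;F_m)\}.$$
Its asymptotic normality was studied by Zuo and He (2006) and Gnettner et al. (2024). That first-order theory suffices for the maximum statistic of Shi et al. (2023) and the ellipse statistics of Shen et al. (2025). It does not suffice for the sum and product statistics (Chen et al., 2023, 2024),
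$$S_{m,n}=\frac{mn}{m+n}\big[1-Q(F_m,G_n)-Q(G_n,F_m)\big],\qquad P_{m,n}=\frac{mn}{m+n}\Big[\frac14-Q(F_m,G_n)Q(G_n,F_m)\Big],$$
because in them the first-order terms cancel.

Two earlier results are closest to ours. Gnettner et al. (2024) prove that $S_{m,n}$ converges in law to $\frac12\chi^2_1$ for the Halfspace depth of Tukey (1975) when $d=1$. Their general bound gives at best $S_{m,n}=O_P(m^{1/4})$. Theorem 1 of Chen et al. (2024), building on Gao et al. (2024), expands both statistics for a general depth under conditional independence assumptions and assumed bounds on Cox–Reid remainders. Its leading term still contains the sample depth, and a limit law is identified only for univariate Euclidean depth and normal data. For Halfspace depth its error bound does not tend to zero; see Remark 2.

Halfspace depth is hard to treat at this order. The sample depth is a minimum of step functions with values on a grid of mesh $1/m$, and $1/m$ is exactly the scale of the terms that must be found. Its probability of ties therefore has to be computed, and not merely bounded. We do this by showing that, when $d\ge2$, the layer $\{x:D(x;F_m)=k/m\}$ typically has probability close to $g(k/m)/m$. This also determines the effect of one added observation on the depth ranks. The resulting theorem needs conditions on $F$ alone. It covers all finite normal mixtures and all multivariate $t$ distributions, including the Cauchy.

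Section 2 gives the definitions, the null distributions and the local power. Section 3 works out examples, including those that show sharpness. Section 4 discusses limitations. The proofs are in the Appendix.

## 2 Sum and product statistics under Halfspace depth

Throughout, $d\ge2$ is fixed. For a unit vector $u$, let $H(x,u)=\{z:u\cdot(z-x)\ge0\}$. Write
$$D(x)=D(x;F)=\inf_uF(H(x,u)),\qquad K_t=\{D\ge t\},\qquad t^*=\max D.$$
The population rank is $R(x)=F\{y:D(y)\le D(x)\}$, and $R_0=R-\frac12$. The inner product of $L^2(F)$ is $\langle\cdot,\cdot\rangle$.

### 2.1 Definitions and properties

Under the assumptions of Section 2.2, almost every $x$ has a unique minimizing halfspace $H_x$, and $D(X)$ has a density $g$ when $X\sim F$ (Lemmas 1 and 2).

**Definition 1 (Rank influence kernel).** Put $\chi_z(x)=1\{z\in H_x\}$ and
$$\psi(x,z)=g(D(x))\Big\{\chi_z(x)-E\big[\chi_z(X)\mid D(X)=D(x)\big]\Big\},$$
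$$\Psi(x,z)=\frac{\psi(x,z)+\psi(z,x)}2,\qquad \kappa=\int g(t)^2\,dt.$$

Since $F(H_x)=D(x)$, the kernel $\psi$ has mean zero in each argument, and
$$\iint\psi^2\,dF\,dF\le\int t\,g(t)^3\,dt.\tag{1}$$

For a finite sample $\mathcal X$, let $N(x)=N(x;\mathcal X)=\min_u\#(\mathcal X\cap H(x,u))$. A direction or halfspace attaining this minimum is *sample-minimal* at $x$. We write $\mathcal X+z$ for the sample with $z$ added, and $\Delta_z$ for the resulting increment of any function of the sample. The increment $I_z(x)=\Delta_zN(x)$ equals 1 if $z$ lies in every sample-minimal halfspace at $x$, and 0 otherwise. Set
$$J(x,y;\mathcal X)=1\{N(x;\mathcal X+x)\le N(y;\mathcal X+x)\}=1\{N(x)<N(y)\}+1\{N(x)=N(y)\}I_x(y).\tag{2}$$
If $\mathcal X^{(i)}$ is the first sample without $X_i$, then
$$Q(F_m,G_n)=\frac1{mn}\sum_{i,j}J(X_i,Y_j;\mathcal X^{(i)}).$$

**Definition 2 (Unresolved ties).** Let
$$T(\mathcal X)=(F\otimes F)\{(x,y):N(x)=N(y),\ I_x(y)=I_y(x)=0\},\qquad \kappa_m=\sum_{i=1}^mT(\mathcal X^{(i)}).$$

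**Proposition 1.** *If $F$ has no atoms, then $\iint J(x,y;\mathcal X)\,dF(x)\,dF(y)=\frac12-\frac12T(\mathcal X)$.*

To see this, suppose $x\ne y$, $N(x)=N(y)$ and $I_x(y)=1$. The sample-minimal directions at $y$ form an open set, so one of them has $u\cdot(x-y)>0$. Then $H(x,u)\subset H(y,u)$ is sample-minimal at $x$ and excludes $y$, so $I_y(x)=0$. By (2), $J(x,y)+J(y,x)$ is therefore 0 at an unresolved tie and 1 at every other pair $x\ne y$. Integration gives the claim.

### 2.2 Asymptotic distribution

Let $h(u,s)=\Pr(u\cdot X\ge s)$. For a unit vector $u$, let $f_u=-\partial_sh(u,\cdot)$ be the density of $u\cdot X$.

**Assumption 1.** $F$ has a bounded density $f$ that is continuous on $\{D>0\}$. The function $h$ is continuously differentiable on $(\mathbb R^d\setminus\{0\})\times\mathbb R$. For some $\beta\in(0,1]$, we have $E|X|^\beta<\infty$, and $\nabla h$ is bounded and $\beta$-Hölder on $S^{d-1}\times\mathbb R$.

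**Assumption 2.** $f\ge cD^A$ for some $c,A>0$.

**Assumption 3.** Define
$$a(t)=\inf\{f_u(u\cdot x):x\in K_t,\ |u|=1\},\qquad b(t)=\sup\{f(x):t\le D(x)\le8t\}.$$
For some $\gamma\in[0,2/3)$ and $C<\infty$,
$$(\operatorname{diam}K_t)^{d-1}\,b(t)/a(t)\le Ct^{-\gamma},\qquad 0<t\le t^*.$$

**Remark 1.** Assumption 3 restricts only the tail. It implies $g(t)\le Ct^{-\gamma}$, so that (1) is finite. Appendix A verifies all three assumptions for the following families.

- (a) Finite mixtures of nondegenerate normal laws, with any $\gamma>0$.
- (b) Lipschitz densities with $f(x)\asymp(1+|x|)^{-d-\nu}$ for some $\nu>0$, with $\gamma=0$.
- (c) Densities proportional to $(1-|x|^2)^p$ on the unit ball, $p\ge0$, with $\gamma=(d-1)/(2p+d+1)$.

Let $\lambda_k$ be the nonzero eigenvalues of the integral operator $\Psi$ on $L^2(F)$, with orthonormal eigenfunctions $\phi_k$. Let $\mathbb Z$ be the centered Gaussian process on $L^2(F)$ with covariance $\langle\cdot,\cdot\rangle$. For $\ell\in L^2(F)$, define
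$$\mathcal S(\ell)=\frac\kappa2+\sum_k\lambda_k\Big[\big(\mathbb Z(\phi_k)+\langle\phi_k,\ell\rangle\big)^2-1\Big],\qquad 
\mathcal P(\ell)=\frac12\mathcal S(\ell)+\big(\mathbb Z(R_0)+\langle R_0,\ell\rangle\big)^2.$$
Finally, let $Q^0_{m,n}=(mn)^{-1}\sum_{i,j}1\{D(X_i)\le D(Y_j)\}$ be the Mann–Whitney statistic of the population depths.

**Theorem 1.** *Let $F=G$ satisfy Assumptions 1–3, and let $\min(m,n)\to\infty$.*

*(i) With a remainder whose $L^2$ norm is $o(m^{-1}+(mn)^{-1/2})$,*
$$Q(F_m,G_n)=Q^0_{m,n}-\frac{\kappa_m}{2m}+\frac1{mn}\sum_{i,j}\psi(Y_j,X_i)-\frac1{m^2}\sum_{i\ne l}\psi(X_i,X_l)+\text{remainder}.\tag{3}$$

*(ii) If $\gamma<1/2$, then $\kappa_m\to\kappa$ in $L^1$, $ES_{m,n}\to\kappa/2$, and*
$$(S_{m,n},P_{m,n})\xrightarrow{d}(\mathcal S(0),\mathcal P(0)).$$

*(iii) If $\kappa=\infty$, then $S_{m,n}\to\infty$ and $P_{m,n}\to\infty$ in probability. For every $d\ge3$, this happens for some $F$ with $\gamma=1/2$.*

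The lemmas are in Appendix B, and Theorem 1 is proved in Appendix C.

**Remark 2.** Theorem 1 of Chen et al. (2024) has the error term $o(\frac{mn}{m+n}\Delta_m)$, where $m\asymp n$ and the probability of a tie must be $o(\Delta_m)$. By (ii), that probability is at least $(\kappa+o(1))/m$. Hence $m\Delta_m\to\infty$, and their expansion gives no limit law for Halfspace depth even if its other assumptions are granted. Their verification for this depth also treats $g$ as constant, which fails for the bivariate normal law (Example 2).

### 2.3 Local power of the block permutation tests

The Strategic Block Permutation Algorithm of Chen et al. (2024) cuts the two samples into $B$ blocks in total, all of the same size. It recomputes the statistic after $\mathcal C$ independent random permutations of the blocks. It rejects at level $\alpha\in(0,1)$ if the proportion of values above the observed one is less than $\alpha$. Their Theorem 2 concerns fixed alternatives. We determine the power at the $\sqrt m$ scale.

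Let $(F^\theta)$ be a family with $F^0=F$ that is differentiable in quadratic mean at 0, with score $\ell$. Suppose that
$$X_i\sim F^{\theta_1},\quad Y_j\sim F^{\theta_2},\quad m\theta_1^2+n\theta_2^2=O(1),\quad \sqrt{\tfrac{mn}{m+n}}\,(\theta_1-\theta_2)\to\eta.\tag{4}$$

**Theorem 2.** *Let $F$ satisfy Assumptions 1–3 with $\gamma<1/2$, and let $\min(m,n)\to\infty$. Under (4),*
$$(S_{m,n},P_{m,n})\xrightarrow{d}(\mathcal S(\eta\ell),\mathcal P(\eta\ell)).$$
*If $B\to\infty$ and $\mathcal C\to\infty$, the rejection probabilities of the two permutation tests tend to $\Pr(\mathcal S(\eta\ell)>c_S)$ and $\Pr(\mathcal P(\eta\ell)>c_P)$. Here $c_S$ and $c_P$ are the $(1-\alpha)$-quantiles of $\mathcal S(0)$ and $\mathcal P(0)$.*

Thus blocking costs no local power, however slowly the number of blocks grows.

The two tests are one-sided. On the line, $S_{m,n}\ge0$ always holds (Gnettner et al., 2024). In higher dimensions, some alternatives push both statistics downward.

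**Theorem 3.** *For every $F$ as in Theorem 2, the operator $\Psi$ has a negative eigenvalue. There is a bounded $\ell$ with mean zero such that, for $dF^\theta=(1+\theta\ell)\,dF$, both limiting powers in Theorem 2 tend to 0 as $|\eta|\to\infty$. In particular, both tests are asymptotically biased.*

These theorems are proved in Appendices D and E.

## 3 Examples: two-sample test

**Example 1 (Elliptical distributions).** Let $F$ be elliptical and satisfy Assumptions 1–3. By affine invariance we may take it spherical. Let $q$ be the density of $|X|$ and $f_1$ that of one coordinate. Then $H_x=H(x,x/|x|)$, and
$$g(D(x))=\frac{q(|x|)}{f_1(|x|)},\qquad \kappa=\int\frac{q(r)^2}{f_1(r)}\,dr.$$
If $\phi$ is radial, so is $x\mapsto\int_{H_x}\phi\,dF$. Hence $\psi$ annihilates $\phi$ in both arguments, and $\Psi\phi=0$. For $\gamma<1/2$ it follows that
$$\mathcal P(0)=\tfrac12\mathcal S(0)+\tfrac1{12}\chi_1^2,$$
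with independent summands. It also follows that the sum test has local power exactly $\alpha$ against a pure dilation, whose score is radial.

**Example 2 (Normal distributions).** Evaluating the integral gives
$$ES_{m,n}\to\frac\kappa2=\frac{\sqrt\pi\,\Gamma(d-\frac12)}{\Gamma(d/2)^2}.$$
This is $\pi/2$ for $d=2$, where $g(D(x))=\sqrt{2\pi}\,|x|$, and it is $3$ for $d=3$. For the location score $\ell(x)=x_1$ we have $\int\psi(x,z)\ell(z)\,dF(z)=q(|x|)x_1/|x|$. Therefore $\langle\ell,\Psi\ell\rangle=d^{-1}\int rq(r)^2dr>0$, and both local powers against a shift tend to 1 as $|\eta|\to\infty$.

**Example 3 (The threshold).** In family (c), $g(t)\asymp t^{-\gamma}$ near 0. The statistics converge if $p>(d-3)/2$. They diverge if $(d-5)/4<p\le(d-3)/2$. The choice $p=(d-3)/2$ gives $\gamma=1/2$ and $\kappa=\infty$ for every $d\ge3$. In particular, $ES_{m,n}\to\pi^2/4$ for the uniform law on the disk, while $S_{m,n}\to\infty$ under $H_0$ for the uniform law on the ball in $\mathbb R^3$.

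## 4 Conclusions and Limitations

For Halfspace depth in any fixed dimension $d\ge2$, we have found the null laws of the sum and product statistics, the tail exponent at which these laws cease to exist, and the local power of the permutation tests. The limits depend on $F$, so permutation remains the practical way to calibrate the tests.

Our results concern Halfspace depth only. They leave open the range $\gamma\ge2/3$, and also convergence in law when $\kappa<\infty$ but Assumption 3 fails for every $\gamma<1/2$. We give no rate of convergence and report no simulations. Projection depth would need a different argument, because one added observation moves a sample median by a random spacing.

## References

- Boucheron, S., Bousquet, O. and Lugosi, G. (2005). Theory of classification: a survey of some recent advances. *ESAIM Probab. Stat.* 9, 323–375.
- Chen, Y., Gao, M., Lin, W., Jirasek, A., Milligan, K. and Shi, X. (2024). DEEPEAST technique to enhance power in two-sample tests via the same-attraction function. arXiv:2408.11003.
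- Chen, Y., Lin, W. and Shi, X. (2023). Multivariate two-sample test statistics based on data depth. arXiv:2306.04818.
- Davis, B. and McDonald, D. (1995). An elementary proof of the local central limit theorem. *J. Theoret. Probab.* 8, 693–701.
- Gao, M., Chen, Y., Shi, X. and Yang, W. (2024). Q statistics in data depth: fundamental theory revisited and variants. arXiv:2407.09678.
- Giné, E. and Guillou, A. (2001). On consistency of kernel density estimators for randomly censored data: rates holding uniformly over adaptive intervals. *Ann. Inst. H. Poincaré Probab. Statist.* 37, 503–522.
- Gnettner, F., Kirch, C. and Nieto-Reyes, A. (2024). Symmetrisation of a class of two-sample tests by mutually considering depth ranks including functional spaces. *Electron. J. Stat.* 18, 3021–3106.
- Hoeffding, W. (1952). The large-sample power of tests based on permutations of observations. *Ann. Math. Statist.* 23, 169–192.
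- Liu, R. Y. and Singh, K. (1993). A quality index based on data depth and multivariate rank tests. *J. Amer. Statist. Assoc.* 88, 252–260.
- Massé, J.-C. (2004). Asymptotics for the Tukey depth process, with an application to a multivariate trimmed mean. *Bernoulli* 10, 397–419.
- Nagy, S., Schütt, C. and Werner, E. M. (2019). Halfspace depth and floating body. *Stat. Surv.* 13, 52–118.
- Shen, C., Fu, Y., Chen, M. and Shi, X. (2025). Asymptotic linear dependence and ellipse statistics for multivariate two-sample homogeneity test. arXiv:2511.19381.
- Shi, X., Zhang, Y. and Fu, Y. (2023). Two-sample tests based on data depth. *Entropy* 25, 238.
- Tukey, J. W. (1975). Mathematics and the picturing of data. *Proc. Int. Congress Math.* 2, 523–531.
- van der Vaart, A. W. (1998). *Asymptotic Statistics*. Cambridge University Press.
- Zuo, Y. and He, X. (2006). On the limiting distributions of multivariate depth-based rank sum statistics and related tests. *Ann. Statist.* 34, 2879–2896.

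# Appendix

## A Verification of Assumptions 1–3

In families (a) and (b), $f$ is Lipschitz and $f(z)\le C(1+|z|)^{-d-\nu}$ for some $\nu>0$. For unit $u$,
$$\nabla h(u,s)=\int_{u\cdot z=s}(z,-1)f(z)\,dz,$$
and these surface integrals converge uniformly. Two hyperplanes whose parameters differ by $w\le1$ are matched by a rigid motion that moves $z$ by at most $Cw(1+|z|)$. Splitting at $|z|=r$, the two integrals differ by at most $C(wr^{d+1}+r^{-\nu})$. Optimizing over $r$ gives Assumption 1.

**(a)** The bounds $f\ge ce^{-C|x|^2}$ and $D\le Ce^{-c|x|^2}$ give Assumption 2. They also give $|x|\le C\log^{1/2}(e/t)$ on $K_t$. Since $|\nabla\log f(x)|\le C(1+|x|)$, the density is comparable to $f(x)$ on the ball of radius $(1+|x|)^{-1}$ about $x$. Thus $D(x)\ge cf(x)(1+|x|)^{-d}$, and $b(t)\le Ct\log^{d/2}(e/t)$. Mills' ratio for large $|s|$, and compactness otherwise, give $f_u(s)\ge c\min\{h(u,s),1-h(u,s)\}$. Hence $a(t)\ge ct$, and any $\gamma>0$ works.

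**(b)** Comparison with a spherical density gives $D(x)\asymp(1+|x|)^{-\nu}$ and $f_u(s)\asymp(1+|s|)^{-1-\nu}$. Assumption 2 follows. Also $\operatorname{diam}K_t\le Ct^{-1/\nu}$, $b(t)\le Ct^{1+d/\nu}$ and $a(t)\ge ct^{1+1/\nu}$, so $\gamma=0$ works.

**(c)** Put $k=p+(d+1)/2>1$. Then $f_u(s)\propto(1-s^2)_+^{k-1}$ and $\nabla h=(su,-1)f_u(s)$, which gives Assumption 1. Since $D(x)\asymp(1-|x|)_+^k$, Assumption 2 holds, $a(t)\ge ct^{1-1/k}$ and $b(t)\le Ct^{p/k}$. So $\gamma=1-(p+1)/k$, as stated.

## B Proof of Lemmas

Assumptions 1–3 are in force. Increasing $\gamma$ if necessary, we take $\gamma>1/3$, keeping $\gamma<1/2$ when that is assumed. The constants $c,C$ depend only on $F$ and on any depth levels held fixed. For $0<\tau\le t^*$, the symbol $\Lambda$ stands for a quantity $C\tau^{-C}$ that may change from line to line. Closed balls are written $B(x,s)$. Let
$$U_\epsilon(x)=\{u\in S^{d-1}:F(H(x,u))\le D(x)+\epsilon\}.$$

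**Lemma 1.**

*(i) For $x\in K_\tau$ we have $|x|\le\Lambda$, $f\ge1/\Lambda$ on $B(x,c\tau)$, and $f_u(u\cdot x)\ge1/\Lambda$ for all $u$.*

*(ii) For $0<\epsilon\le1$, $\int_{K_\tau}\operatorname{diam}U_\epsilon(x)\,dx\le\Lambda\epsilon^{\beta/2}$.*

*(iii) If $x,y\in K_\tau$, $u\in U_0(x)$ and $v\in U_0(y)$, then $|x-y|\le\Lambda F(H(x,u)\triangle H(y,v))^\beta$.*

**Proof of Lemma 1.** (i) Markov's inequality gives $D(x)\le C|x|^{-\beta}$. Since $\nabla h$ is bounded, $D$ is Lipschitz, and so $B(x,c\tau)\subset K_{\tau/2}$. Now apply Assumption 2.

(ii) Put $\Gamma(x,u)=f_u(u\cdot x)u$, and let $e$ be a coordinate vector. For $u,v\in U_\epsilon(x)$, use the direction $u$ at $x+se$ and the direction $v$ at $x-se$. Taylor's formula gives
$$s\,e\cdot\big(\Gamma(x,u)-\Gamma(x,v)\big)\le2\epsilon+Cs^{1+\beta}+\big[2D(x)-D(x+se)-D(x-se)\big].$$
Take the supremum over $u,v$, and integrate over a cube of side $\Lambda$ containing $K_\tau$. On each line parallel to $e$, the integral of the bracket telescopes to $O(s^2)$, because $D$ is Lipschitz. Choose $s=\sqrt\epsilon$ and sum over $e$. The claim follows because $|\Gamma(x,u)-\Gamma(x,v)|\ge|u-v|/\Lambda$ on $K_\tau$.

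(iii) Let $w$ be the mass of the symmetric difference. Inside the unit ball, the symmetric difference of $\{u\cdot z\ge0\}$ and $\{v\cdot z\ge s\}$ has volume at least $c\min(1,|s|)$. By comparison with $s=0$, its volume is also at least $c|u-v|-C|s|$. So it is at least $c\min(1,|s|+|u-v|)$. Rescaling to $B(x,c\tau)$ and using (i), we get
$$|u-v|+|u\cdot x-v\cdot y|\le\Lambda w.$$
The function $u\mapsto h(u,u\cdot x)$ is homogeneous of degree zero, so its gradient vanishes at a minimizer. This gives
$$x=\nabla_uh(u,u\cdot x)/f_u(u\cdot x),$$
which is Dupin's barycenter property (see Nagy et al., 2019). The same formula holds for $(y,v)$. Hölder continuity of $\nabla h$ and (i) finish the proof. ∎

Call $x$ *regular* if $D(x)>0$ and $U_0(x)$ is a single direction $u_x$. By (ii), almost every point of $\{D>0\}$ is regular. At a regular point, compactness shows that $U_{\epsilon_m}(x_m)$ shrinks to $u_x$ whenever $x_m\to x$ and $\epsilon_m\to0$. Consequently $D$ is differentiable there, with gradient $-\Gamma(x,u_x)$.

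From now on, $\mathcal X$ is an i.i.d. sample of large size $m$ from $F$, and
$$L=\lceil\log^3m\rceil,\quad \epsilon=m^{-1/3},\quad\delta=\epsilon^{\beta/4},\quad\sigma=\delta^{\beta^2/4},\quad\tau=m^{-c_0},\quad U(x)=U_\epsilon(x).$$
Only finitely many quantities $\Lambda$ occur, and their exponents do not depend on $c_0$. We fix $c_0\in(0,1/2)$ so small that each of them is eventually at most $\sigma^{-1/4}$.

Let $\mathcal E_m$ be the event that
$$|\#(\mathcal X\cap A)-mF(A)|\le\sqrt{mF(A)}\,\log m+\log^2m$$
for all halfspaces and slabs $A$. These sets form a Vapnik–Chervonenkis class. The relative deviation inequality (Boucheron et al., 2005, Theorem 5.1) therefore gives $\Pr(\mathcal E_m^c)=O(m^{-r})$ for every $r$. We may thus ignore $\mathcal E_m^c$ in moments of quantities bounded by powers of $m$.

On $\mathcal E_m$, uniformly in $A$ and $x$,
$$\#(\mathcal X\cap A)=mF(A)+o(mF(A)+L),\qquad N(x)=mD(x)+o(mD(x)+L).\tag{5}$$
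On the same event, $|N/m-D|\le\epsilon/2$, and every sample-minimal direction at $x$ lies in $U(x)$.

**Lemma 2.**

*(i) $D(X)$ has a density $g(t)\le Ct^{-\gamma}$. Moreover, for all $x$ and $s,w>0$,*
$$F\{y\in B(x,s):t\le D(y)<t+w\}\le Cws^{d-1}/a(t).$$

*(ii) On $\mathcal E_m$, for $k\ge0$,*
$$F\{k\le N<k+L\}\le C\frac Lm\Big(\frac{k+L}m\Big)^{-\gamma}.$$
*If $k\ge m\tau/2$, then also $F\{y\in B(x,s):N(y)=k\}\le\Lambda s^{d-1}L/m$.*

**Proof of Lemma 2.** For a bounded convex set $K$,
$$\operatorname{vol}\{y\in K:B(y,w)\not\subset K\}\le Cw(\operatorname{diam}K)^{d-1}.\tag{6}$$
Indeed, for such a $y$, one of the points $y\pm\sqrt d\,we_i$ lies outside $K$, and we can integrate along coordinate lines.

(i) Suppose $B(y,w/a(t))\subset K_t$. Then each $H(y,u)$ is the disjoint union of a halfspace of mass at least $t$ and a slab of mass at least $w$. So $D(y)\ge t+w$. Applying (6) to $K_t\cap B(x,s)$ gives the local bound. Applying it to $K_t$, with Assumption 3, gives
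$$F\{t\le D<t+w\}\le Cwt^{-\gamma}\qquad(w\le t).$$
Finally, $F\{D=0\}=0$, because $D>0$ in the interior of the convex hull of the support.

(ii) If $k<L$, the set lies in $\{D\le3L/m\}$, and (i) applies. If $k\ge L$, put $t=k/(2m)$. By (5), the convex set $\{N\ge k\}$ lies in $K_t$, and $D\le8t$ on $\{N<k+L\}$. A slab of mass at least $2L/m$ contains at least $L$ observations. Hence $B(y,2L/(ma(t)))\subset\{N\ge k\}$ implies $N(y)\ge k+L$. Apply (6) as in (i). ∎

Unless they are held fixed, $x,y,z$ will denote independent draws from $F$, independent of the sample. The norm $\|\cdot\|$ is the $L^2$ norm over all the randomness. The symbols $E_{\mathcal X}$ and $\Pr_{\mathcal X}$ refer to the sample alone.

Put $\pi(x)=F\{y:|N(y)-N(x)|\le2\}$. Lemma 2 and $1/3<\gamma<2/3$ give
$$\pi(x)\le C\frac Lm\Big(D(x)+\frac Lm\Big)^{-\gamma}\ \text{ on }\mathcal E_m,\qquad \|\pi(x)\|^2\le C(L/m)^{3-3\gamma}=o(1/m).\tag{7}$$

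The next two lemmas remove the logarithmic factor and identify the constant. Let $\chi_z^+(x)$ and $\chi_z^-(x)$ be the maximum and the minimum of $1\{z\in H(x,u)\}$ over $u\in U(x)$. Call a pair $(x,y)$ *separated* if both sets
$$B_1=\{z:\chi_z^-(x)=1,\ \chi_z^+(y)=0\},\qquad B_0=\{z:\chi_z^+(x)=\chi_z^+(y)=0\}$$
have mass at least $m^{-1/2}$. This property does not depend on the sample.

**Lemma 3.**

*(i) On $\mathcal E_m$, the pairs in $K_\tau^2$ that have $N(x)=N(y)$ and are not separated have $F\otimes F$-measure at most $\Lambda L\sigma/m$.*

*(ii) On $\mathcal E_m$, a pair with $N(x)=N(y)$ and $I_x(y)+I_y(x)\ge1$ is not separated.*

*(iii) Uniformly over separated pairs,*
$$\Pr\nolimits_{\mathcal X}\{N(x)=N(y)+1\}\ge(1-m^{-1/5})\Pr\nolimits_{\mathcal X}\{N(x)=N(y)\}-O(m^{-10}).$$

**Proof of Lemma 3.** (i) Discard the points of $K_\tau$ that are not regular, or have $\operatorname{diam}U(x)>\delta$, or have $D(x)>\frac12-\sigma$. Since $D\le\frac12$, Lemmas 1(ii) and 2(i) bound their mass by $\Lambda\sigma$. By Lemma 2(ii), the tied pairs involving a discarded point have measure at most $\Lambda L\sigma/m$. The tied pairs with $|x-y|\le\sigma$ have measure at most $\Lambda L\sigma^{d-1}/m$, which is small enough because $d\ge2$.

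We show that every remaining tied pair is separated. If $\chi_z^+(x)\ne\chi_z^-(x)$, then $|u_x\cdot(z-x)|\le\delta|z-x|$. The set of such $z$ has mass at most
$$C\sqrt\delta+\Pr(|X-x|>\delta^{-1/2})\le\Lambda\delta^{\beta/2}.$$
The same holds at $y$. Lemma 1(iii) gives $F(H_x\triangle H_y)\ge\delta^{\beta/4}/\Lambda$, and the tie gives $|D(x)-D(y)|\le\epsilon$. Hence
$$F(B_1)\ge\delta^{\beta/4}/\Lambda-\epsilon-\Lambda\delta^{\beta/2},\qquad F(B_0)\ge2\sigma-\Lambda\delta^{\beta/2}.$$
Both bounds exceed $m^{-1/2}$ for large $m$.

(ii) Suppose $I_x(y)=1$, and let $u$ be sample-minimal at $y$. Then $H(x,u)\subset H(y,u)$, so $u$ is also sample-minimal at $x$. Thus $u\in U(x)\cap U(y)$ and $B_1\subset H(x,u)\setminus H(y,u)=\emptyset$.

If instead $I_y(x)=1$, the same reasoning gives a common sample-minimal direction $u$ with $H(y,u)\subset H(x,u)$. The slab between these halfspaces contains $B_1$ and no observation. By (5), $F(B_1)\le L/m<m^{-1/2}$.

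(iii) We smooth with an embedded binomial variable, in the spirit of the Bernoulli part decomposition (Davis and McDonald, 1995). Restrict the minimum defining $N$ to the directions in $U(\cdot)$, which changes nothing on $\mathcal E_m$. Shrink $B_0$ and $B_1$ to have mass exactly $m^{-1/2}$.

Condition on the observations outside $B_0\cup B_1$. The number $M$ of the other observations is at least $\sqrt m$, except with probability $O(m^{-10})$. Conditionally, $N(x)-N(y)$ is a constant plus the number $M_1\sim\operatorname{Bin}(M,\frac12)$ of observations in $B_1$. If $|j-M/2|\le\sqrt M\log m$, then
$$\frac{\Pr(M_1=j+1)}{\Pr(M_1=j)}=\frac{M-j}{j+1}\ge1-m^{-1/5}.$$
For other $j$, Hoeffding's inequality gives $\Pr(M_1=j)\le2e^{-2\log^2m}$. Averaging proves the claim. ∎

We now introduce polar coordinates, with the origin at a deepest point. Let $x=s\omega$, with $|\omega|=1$ and $D(x)$ in a fixed compact subinterval of $(0,t^*)$. For $u\in U(x)$,
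$$0<t^*-D(x)-\epsilon\le h(u,0)-h(u,s\,u\cdot\omega).$$
Since $h$ is decreasing and Lipschitz in its second argument, Lemma 1(i) gives
$$f_u(u\cdot x)\,u\cdot\omega\ge c>0.\tag{8}$$
So in this range $D$ decreases along each ray, with slope bounded above and below. Define $\rho_t(\omega)$ by $D(\rho_t(\omega)\omega)=t$. When $y=\rho_t(\omega)\omega$ is regular, let $v_t(\omega)=f_{u_y}(u_y\cdot y)\,u_y\cdot\omega$. A change of variables gives
$$F=\int_0^{t^*}\mu_t\,dt,\qquad \mu_t(\varphi)=\int_{S^{d-1}}(\varphi f)(\rho_t(\omega)\omega)\,\frac{\rho_t(\omega)^{d-1}}{v_t(\omega)}\,d\omega.\tag{9}$$
For almost every $t$, the point $\rho_t(\omega)\omega$ is regular for almost every $\omega$. We call such a level *regular*. In this notation, $g(t)=\mu_t(1)$ and
$$\psi(x,z)=\chi_z(x)\mu_{D(x)}(1)-\mu_{D(x)}(\chi_z).$$

For $k\in\mathbb Z$, define the scaled content of a layer and its moving average by
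$$p_k(\varphi)=m\int_{\{N=k\}}\varphi\,dF,\qquad \bar p_k(\varphi)=\frac1L\sum_{i=0}^{L-1}p_{k+i}(\varphi).$$

**Lemma 4 (Local limit theorem).** *Let $\varphi_m:\mathbb R^d\to[0,1]$ be nonrandom and measurable, and let $|j|\le2$.*

*(i) $\big\|1_{K_{2\tau}}(x)\,[p_{N(x)+j}(\varphi_m)-\bar p_{N(x)+j}(\varphi_m)]\big\|\to0$. In particular,*
$$m\pi(x)\le CD(x)^{-\gamma}+r_m(x)\ \text{ on }K_{2\tau},\qquad\text{where }\|r_m(x)\|\to0.\tag{10}$$

*(ii) Suppose that, for $F$-almost every $y$, $\varphi_m(y_m)\to\varphi(y)$ whenever $y_m\to y$. Then $p_{N(x)+j}(\varphi_m)\to\mu_{D(x)}(\varphi)$ in probability.*

**Proof of Lemma 4.** (i) For $x\in K_{2\tau}$, all the layers involved lie in $K_\tau$ on $\mathcal E_m$. So we may assume that $\varphi_m$ vanishes off $K_\tau$. Expanding the square,
$$\sum_k(p_{k+1}-p_k)^2=2m^2\iint\varphi_m(x)\varphi_m(y)\big[1\{N(x)=N(y)\}-1\{N(x)=N(y)+1\}\big]\,dF\,dF.$$
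For pairs that are not separated, use Lemma 3(i). For separated pairs, use Lemma 3(iii) and (7). Since $m^{-1/5}\le\sigma$, the expectation of the sum is at most $\Lambda mL\sigma$. Next,
$$\sum_k(p_k-\bar p_k)^2\le L^2\sum_k(p_{k+1}-p_k)^2,$$
and $F\{x\in K_{2\tau}:N(x)=k\}\le\Lambda L/m$ on $\mathcal E_m$. The squared norm in (i) is therefore at most $\Lambda L^4\sigma$, which tends to 0. Taking $\varphi_m=1$ and bounding $\bar p$ by Lemma 2(ii) gives (10).

(ii) Fix a regular level $t$ at which the hypothesis holds $\mu_t$-almost everywhere. Almost every $t$ qualifies. By (i), it suffices to show that $\bar p_k(\varphi_m)\to\mu_t(\varphi)$ along every sequence of samples in $\mathcal E_m$ and every sequence $k$ with $k/m\to t$.

Since $N$ has convex upper level sets and $N(0)\ge k+L$, the set $\{s>0:k\le N(s\omega)<k+L\}$ is an interval. It shrinks to $\rho_t(\omega)$, uniformly in $\omega$. Fix $b>0$, let $s_m\to\rho_t(\omega)$, and put $y=s_m\omega$ and $y'=(s_m+bL/m)\omega$.

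The difference $N(y)-N(y')$ is at least the number of observations in the slab $H(y,u)\setminus H(y',u)$ when $u$ is sample-minimal at $y$. It is at most that number when $u$ is sample-minimal at $y'$. If $\rho_t(\omega)\omega$ is regular, both directions converge to its minimizing direction, and (5) gives
$$N(y)-N(y')=(b\,v_t(\omega)+o(1))L.$$
Apply this with $s_m$ at distance $m^{-2}$ on either side of $\sup\{s:N(s\omega)\ge k+L\}$. On the inner side take $b<1/v_t(\omega)$, and on the outer side take $b>1/v_t(\omega)$. It follows that the interval has length $(1/v_t(\omega)+o(1))L/m$.

The same lower bound on $N(y)-N(y')$, together with (8), shows that the length is at most $CL/m$ for every $\omega$. Dominated convergence in polar coordinates now gives the limit in (9). ∎

Define
$$R_{\mathcal X}(x)=F\{y:N(y)\le N(x)\},\qquad e(x)=F\{y:N(y)=N(x),\ I_x(y)=1\}.$$
By (2),
$$V(x;\mathcal X):=\int J(x,y;\mathcal X)\,dF(y)=1-R_{\mathcal X}(x)+e(x).$$

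**Lemma 5.** $\|m\Delta_zV(x)+\psi(x,z)\|\to0$.

**Proof of Lemma 5.** We first prove convergence in probability. Lemma 3(i) and (ii) give $E[me(x);x\in K_{2\tau}]\le\Lambda L\sigma\to0$. The same holds for the sample $\mathcal X+z$. So $m\Delta_ze(x)\to0$ in probability. Counting the comparisons that change when $z$ is added gives
$$m\Delta_zR_{\mathcal X}(x)=I_z(x)\,p_{N(x)+1}(1-I_z)-(1-I_z(x))\,p_{N(x)}(I_z).$$
On $\mathcal E_m$ we have $\chi_z^-\le I_z\le\chi_z^+$. If $y$ is regular and $z\notin\partial H_y$, then $\chi_z^\pm(y_m)\to\chi_z(y)$ whenever $y_m\to y$. So for almost every $z$, Lemma 4(ii) applies to both bounds. With $t=D(x)$, the last display converges in probability to
$$\chi_z(x)\mu_t(1-\chi_z)-(1-\chi_z(x))\mu_t(\chi_z)=\psi(x,z).$$

Now $\Delta_zJ(x,y)\ne0$ requires $|N(x)-N(y)|\le2$, so $|\Delta_zV(x)|\le\pi(x)$. By (10), the convergence holds in $L^2$ on $\{x\in K_\vartheta\}$ for each fixed $\vartheta>0$.

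It remains to control the tail. If $\Delta_zJ(x,y)\ne0$, then $z$ raises the depth of $x$ or of $y$ in $\mathcal X+x$. So $z$ lies in one of two halfspaces, chosen independently of $z$, each containing at most $N(x)+3$ points of $\mathcal X$. By (5), on $\mathcal E_m$,
$$\int(\Delta_zV(x))^2\,dF(z)\le C\pi(x)^2\big(D(x)+L/m\big).$$
Use (7) on $\{D<2\tau\}$ and (10) on $\{2\tau\le D<\vartheta\}$. This gives
$$E\big[(m\Delta_zV(x))^2;D(x)<\vartheta\big]\le CL^2\tau^{2-3\gamma}+C\vartheta^{2-3\gamma}+o(1).$$
Let $m\to\infty$ and then $\vartheta\to0$, recalling that $\psi$ is square integrable. ∎

**Lemma 6.** $\big\|V(x;\mathcal X)-1+R(x)+m^{-1}\sum_i\psi(x,X_i)\big\|=o(m^{-1/2})$.

**Proof of Lemma 6.** For fixed $x$, the Efron–Stein inequality bounds the variance by the sum of the mean squared leave-one-out increments. By Lemma 5, the integrated variance is $o(1/m)$. Since $e\le\pi$, in view of (7) it remains to show that the bias
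$$b_m(x)=\sqrt m\,\big(E_{\mathcal X}R_{\mathcal X}(x)-R(x)\big)$$
tends to 0 in $L^2(F)$.

*Pointwise convergence.* Put $\nu_m=\sqrt m(F_m-F)$ and $\zeta=\sqrt m(N/m-D)$. The value $\zeta(y)$ lies between the values of $\nu_m$ at a sample-minimal halfspace and at a population-minimal one. Halfspaces form a Donsker class. Hence $\zeta(y_m)=\nu_m(H_y)+o_P(1)$ when $y_m\to y$ and $y$ is regular, as in Massé (2004).

Fix a regular $x$ on a regular level $t$. Then
$$b_m(x)=\sqrt m\int\Big[\Pr\nolimits_{\mathcal X}\{\zeta(x)-\zeta(y)\ge\sqrt m(D(y)-t)\}-1\{D(y)\le t\}\Big]dF(y).$$
Since $E\sup_H\nu_m(H)^2\le C$, the bracket is at most $C/(1+m(D(y)-t)^2)$ in absolute value. Depths outside a fixed neighborhood of $t$ thus contribute $O(m^{-1/2})$.

Inside that neighborhood, substitute $y=(\rho_t(\omega)-s/\sqrt m)\omega$. By (8), the integrand is dominated by $C/(1+s^2)$. For almost every $(s,\omega)$, the bracket tends to
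$$\Pr\{W_\omega\ge s\,v_t(\omega)\}-1\{s\le0\},$$
where $W_\omega$ is a centered normal variable. The density and the Jacobian tend to limits that do not depend on $s$. The integral of the display over $s$ is $EW_\omega/v_t(\omega)=0$. Hence $b_m(x)\to0$.

*Domination.* Let $w_m(s)=\sup\{|F_m(H)-F(H)|:F(H)\le s\}$, over halfspaces $H$. The local maximal inequality for Vapnik–Chervonenkis classes (Giné and Guillou, 2001, Proposition 2.1) gives
$$Ew_m(s)\le C\sqrt{s\log(e/s)/m}+C\log(e/s)/m,\qquad 0<s\le1.$$
Suppose $t=D(x)\ge L/m$. By (5), the sample and population comparisons of $y$ with $x$ can differ only if $t/2\le D(y)\le2t$. The minimizing halfspaces at both points then have mass at most $3t$, so $|D(y)-t|\le2w_m(3t)$. Thus $|R_{\mathcal X}(x)-R(x)|\le Ct^{-\gamma}w_m(3t)$ on $\mathcal E_m$, and
$$|b_m(x)|\le C+Ct^{1/2-\gamma}\log^{1/2}(e/t).$$
This bound is square integrable against $g(t)\,dt$, because $\gamma<2/3$.

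If $D(x)<L/m$, both ranks are at most $C(L/m)^{1-\gamma}$ on $\mathcal E_m$. These points contribute at most $Cm(L/m)^{3-3\gamma}=o(1)$ to $\int b_m^2\,dF$. ∎

**Lemma 7.** *If $\gamma<1/2$, then $\kappa_m\to\kappa$ in $L^1$. If $\kappa=\infty$, then $\kappa_m\to\infty$ in probability.*

**Proof of Lemma 7.** Let $T_\vartheta$ be the part of $T$ with $x\in K_\vartheta$. By Lemma 3(i) and (ii), $mT_\vartheta$ differs from $\int_{K_\vartheta}p_{N(x)}(1)\,dF(x)$ by $o(1)$ in $L^1$. By Lemma 4(ii) and (10), this integral converges in $L^1$ to $\int_\vartheta^{t^*}g^2$.

Each $\mathcal X^{(i)}$ is an i.i.d. sample, so $\sum_iT_\vartheta(\mathcal X^{(i)})$ has the same $L^1$ limit. This sum is a lower bound for $\kappa_m$, which proves the second claim. If $\gamma<1/2$, then (7) and (10) give
$$E\,m(T-T_\vartheta)\le E[m\pi(x);D(x)<\vartheta]\le CL\tau^{1-2\gamma}+C\vartheta^{1-2\gamma}+o(1).$$
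Letting $m\to\infty$ and then $\vartheta\to0$ proves the first claim. ∎

The last lemma is the sampling form of the standard variance formula for Skorokhod integrals. Gnettner et al. (2024) also leave observations out to handle the dependence in $Q$.

**Lemma 8.** *Let $\xi(x;\mathcal X)$ be square integrable and symmetric in the sample, with $\int\xi\,dF(x)=0$, for sample sizes $m-1$ and $m-2$. Then*
$$E\Big[\frac1m\sum_i\xi(X_i;\mathcal X^{(i)})\Big]^2=\frac1mE\xi(X_1;\mathcal X^{(1)})^2+\frac{m-1}mE\big[\Delta_z\xi(x)\,\Delta_x\xi(z)\big],$$
*where the increments are taken at a sample $\mathcal X'$ of size $m-2$.*

**Proof of Lemma 8.** Each off-diagonal term of the square has mean $E[\xi(x;\mathcal X'+z)\xi(z;\mathcal X'+x)]$. This is one of the four terms of $E[\Delta_z\xi(x)\Delta_x\xi(z)]$. The other three vanish on integrating over $x$ or over $z$. ∎

## C Proof of Theorem 1

Write $o_2(r)$ for a term whose $L^2$ norm is $o(r)$. Let $\hat R(y)=m^{-1}\sum_iJ(X_i,y;\mathcal X^{(i)})$, so that
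$$Q(F_m,G_n)=\int\hat R\,dF+\int\hat R\,d(G_n-F).$$

**Step 1: The first integral.** It equals $m^{-1}\sum_iV(X_i;\mathcal X^{(i)})$. For samples $\mathcal X'$ of size $m-1$ or $m-2$, consider
$$V(x;\mathcal X')-1+R(x)+\frac1m\sum_{z\in\mathcal X'}\psi(x,z).$$
Its norm is $o(m^{-1/2})$ by Lemma 6, and its increments have norm $o(m^{-1})$ by Lemma 5. Centering in $x$ increases neither norm. Apply Lemma 8 to the centered function, and evaluate $\int V\,dF$ by Proposition 1. This gives
$$\int\hat R\,dF=\frac1m\sum_i\big(1-R(X_i)\big)-\frac{\kappa_m}{2m}-\frac1{m^2}\sum_{i\ne l}\psi(X_i,X_l)+o_2(m^{-1}).\tag{11}$$

**Step 2: The second integral.** For fixed $y$, let $\xi$ be the function $J(x,y;\mathcal X')-1\{D(x)\le D(y)\}$, centered in $x$. Apply Lemma 8 and integrate over $y$.

The diagonal term is $o(1/m)$, because the sample depth is uniformly consistent and $D(X)$ has no atoms. For the other term,
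$$|\Delta_z\xi(x)|\le1\{|N(x)-N(y)|\le2\}+\pi(y),$$
and the right side does not involve $z$. So that term is at most $4\|\pi(y)\|^2$, which is $o(1/m)$ by (7). Hence
$$\hat R(y)=\frac1m\sum_i\Big[1\{D(X_i)\le D(y)\}-R(y)+\int J(x,y;\mathcal X^{(i)})\,dF(x)\Big]+o_2(m^{-1/2}).$$
Off ties, $J(x,y)+J(y,x)=1$. The inner integral therefore differs from $1-V(y;\mathcal X^{(i)})$ by at most $\pi(y)$, computed from $\mathcal X^{(i)}$. By (7) and Lemma 6,
$$\hat R(y)=\frac1m\sum_i\big[1\{D(X_i)\le D(y)\}+\psi(y,X_i)\big]+o_2(m^{-1/2}).$$
The two samples are independent, so integration against $G_n-F$ turns this remainder into $o_2((mn)^{-1/2})$. Adding (11) proves (3).

**Step 3: The sum and the product.** Let $Z_1,\dots,Z_{m+n}$ be the pooled sample. Give $Z_a$ the weight $c_a=m^{-1}\sqrt{mn/(m+n)}$ if it is in the first sample, and $c_a=-n^{-1}\sqrt{mn/(m+n)}$ otherwise. Then $\sum c_a=0$, $\sum c_a^2=1$ and $\max|c_a|\to0$.

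Add (3) to its counterpart with the samples exchanged. The two Mann–Whitney statistics sum to 1 almost surely. With $\kappa_n'$ the tie term of the second sample,
$$S_{m,n}=\frac{n\kappa_m+m\kappa_n'}{2(m+n)}+\sum_{a\ne b}c_ac_b\Psi(Z_a,Z_b)+o_2(1).\tag{12}$$

Put $\mathbb Z_{m,n}(\phi)=\sum_ac_a\phi(Z_a)$. By (7), $E\kappa_m=o(\sqrt m)$. Hence (3) and the Hoeffding projection of $Q^0_{m,n}$ give
$$\sqrt{\tfrac{mn}{m+n}}\,\big(Q(F_m,G_n)-\tfrac12\big)=-\mathbb Z_{m,n}(R_0)+o_P(1).$$
The same holds with the opposite sign for $Q(G_n,F_m)$. Expanding the product about $\frac12$, as in Chen et al. (2024), we obtain
$$P_{m,n}=\tfrac12S_{m,n}+\mathbb Z_{m,n}(R_0)^2+o_P(1).\tag{13}$$

**Step 4: The limit.** We use the usual spectral argument for degenerate $U$-statistics (van der Vaart, 1998, Chapter 12). The quadratic form in (12) has mean zero and bounded variance. Truncating $\Psi$ after $r$ eigenvalues changes it by a term of variance at most $2\sum_{k>r}\lambda_k^2$. The truncated form is
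$$\sum_{k\le r}\lambda_k\Big[\mathbb Z_{m,n}(\phi_k)^2-\sum_ac_a^2\phi_k(Z_a)^2\Big].$$
The inner sums tend to 1 in probability. The functions $R_0,\phi_1,\dots,\phi_r$ have mean zero, so $\mathbb Z_{m,n}$ converges to $\mathbb Z$ jointly at these functions. Let $r\to\infty$. Parts (ii) and (iii) now follow from (12), (13) and Lemma 7. The last assertion of (iii) is shown in Example 3. ∎

## D Proof of Theorem 2

Pass to a subsequence along which $m\theta_1^2+n\theta_2^2$ converges. By local asymptotic normality (van der Vaart, 1998, Theorem 7.2), the log likelihood ratio against the null is
$$\theta_1\sum_i\ell(X_i)+\theta_2\sum_j\ell(Y_j)-\tfrac12(m\theta_1^2+n\theta_2^2)\langle\ell,\ell\rangle+o_P(1).$$
The alternatives are therefore contiguous. The covariance of the linear part with $\mathbb Z_{m,n}(\phi)$ tends to $\eta\langle\phi,\ell\rangle$. By Le Cam's third lemma, the limit of $\mathbb Z_{m,n}(\phi)$ is shifted by this amount. By contiguity, the remainders and truncation errors of Appendix C remain negligible in probability. This proves the first claim.

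Now work under the null, and take two independent random block permutations. Each permuted sample is i.i.d., so (12) and (13) hold for both, with permuted weights $c'$ and $c''$. The variance formula for a linear permutation statistic, applied to the blocks, shows that $\sum_ac_a'c_a''$ has mean 0 and variance $1/(B-1)$. It therefore tends to 0 in probability.

Apply Step 4 conditionally on the permutations. The two permuted statistics converge jointly to independent copies of the null limit. Consequently the permutation distribution function has the correct limiting mean and a vanishing variance at each continuity point, which is the criterion of Hoeffding (1952).

The laws of $\mathcal S(0)$ and $\mathcal P(0)$ are continuous. Indeed, up to additive constants they are Gaussian quadratic forms with kernels $\Psi$ and $\frac12\Psi+R_0\otimes R_0$, and the first part of Appendix E shows that both kernels are nonzero. The permutation distribution functions thus converge uniformly in probability. By contiguity they also do so under (4). The Monte Carlo error in the $p$-value is $O_P(\mathcal C^{-1/2})$. Finally, the limit laws under (4) are absolutely continuous with respect to the null limits, so the limiting $p$-values have no atom at $\alpha$. The rejection probabilities converge as stated. ∎

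## E Proof of Theorem 3

We first show that the operator $M=\Psi+2R_0\otimes R_0$ is not positive semidefinite. Suppose that it is, and write $|\phi|_M=\langle\phi,M\phi\rangle^{1/2}$ for the associated seminorm.

Fix $\vartheta>0$. As $w\to0$,
$$\sup\{|z-x|:\ x,z\in K_\vartheta,\ u\in U_0(x),\ z\in H(x,u),\ D(z)\ge D(x)-w\}\to0.\tag{14}$$
By compactness, it is enough to check that the supremum is 0 when $w=0$. In that case
$$D(z)\le F(H(z,u))\le F(H(x,u))=D(x)\le D(z).$$
So $u$ is minimal at $z$, and the two halfspaces differ by a null set. Lemma 1(iii) gives $z=x$.

Let $\phi$ be bounded, vanish off $K_\vartheta$, and satisfy $E[\phi(X)\mid D(X)]=0$. Partition $K_\vartheta$ into $O(1/w)$ layers $A=\{t\le D<t+w\}$. Each $\phi1_A$ is orthogonal to all functions of $D$. So neither $R_0\otimes R_0$ nor the centering term of $\psi$ contributes to its seminorm, and
$$|\phi1_A|_M^2\le C\int_AF(A\cap H_x)\,dF(x)=o(w^2)$$
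uniformly in $A$. The last step uses (14), Lemma 2(i) and $d\ge2$. The triangle inequality gives $|\phi|_M\le O(1/w)\,o(w)$. Thus $|\phi|_M=0$, and $\Psi\phi=M\phi=0$.

Such functions $\phi$ are dense among all functions with zero conditional mean given $D$. Hence $\Psi(x,z)$ is almost everywhere a function of $(D(x),z)$.

Now $z\in H_x$ implies $D(z)\le D(x)$. So $\chi_z(x)=0$ when $D(x)<D(z)$, and $2\Psi(x,z)=\psi(x,z)$ when $D(x)>D(z)$. It follows that $\chi_z(x)$ is also almost everywhere a function of $(D(x),z)$. By Lemma 1(iii), $D$ is then injective on a set of full measure. This is impossible, because the measures $\mu_t$ in (9) have no atoms when $d\ge2$.

Therefore $\langle\ell,M\ell\rangle<0$ for some $\ell$. Since $M$ is bounded and annihilates constants, we may take $\ell$ bounded with mean zero. Then $\langle\ell,\Psi\ell\rangle\le\langle\ell,M\ell\rangle<0$, so $\Psi$ has a negative eigenvalue. As $|\eta|\to\infty$,
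$$\eta^{-2}\mathcal S(\eta\ell)\to\langle\ell,\Psi\ell\rangle<0,\qquad \eta^{-2}\mathcal P(\eta\ell)\to\tfrac12\langle\ell,M\ell\rangle<0$$
in probability. Both limiting powers tend to 0. ∎
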